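\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\THR}{\mathrm{THR}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\Asc}{\mathrm{Asc}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Threshold Mechanisms for an Uninformed Mediator with Nonlinear Valuations: A Characterization and a Revenue Guarantee}
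\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An uninformed mediator arranges trade between a seller, who privately knows the quality $q$ of an item, and a buyer, whose valuation $v(t,q)$ also depends on a private type $t$. Fan and Shen showed that a threshold mechanism maximizes the mediator's revenue when $v$ is linear in $t$. We remove the linearity assumption. We assume that $v$ is smooth in $t$ with positive slope, that the seller's reserve price is Lipschitz and strictly increasing, and that the types are independent with positive continuous densities. Neither side needs to be regular.

Our results depend on the spread of the curvature $v_{tt}/v_t$ across qualities. First, threshold mechanisms are optimal for every reserve function, of any sign, if and only if this spread vanishes at almost every buyer type where ironing occurs. In that case we give the optimal mechanism in closed form. Second, let $\Theta$ be the integral of the spread over all buyer types. In every instance, the better of two explicit threshold mechanisms earns at least a $1/(1+\Theta/2)$ fraction of the optimal revenue. Linear valuations have $\Theta=0$. The constant $1/2$ cannot be lowered. The worst-case ratio of optimal to threshold revenue is always at least $1+\Theta/4$, and it is asymptotic to $\Theta/4$ for large $\Theta$.
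\end{abstract}

\section{Introduction}
A homeowner wants to sell a house whose condition only she knows. What the house is worth to a prospective buyer depends on that condition and on his own private needs. A broker talks to each of them in confidence, recommends whether they should trade, and keeps the difference between what the buyer pays and what the seller receives. Either party may turn the recommendation down. Used-car platforms and ad exchanges are in a similar position, and each must decide which trades to recommend and at what prices.

\citet{FS} solve this problem when a buyer of type $t$ values quality $q$ at $\alpha_1(q)t+\alpha_2(q)$ and the seller's reserve price is $kq$. Their optimal mechanism is a \emph{threshold mechanism}: trade is recommended when the buyer's type exceeds a cutoff that rises with quality. They prove this first under a regularity condition and then, by ironing, without it.

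Linearity is a strong restriction. It says that quality rescales the differences between all buyer types by a common factor. It fails, for instance, if good condition matters disproportionately to the keenest buyers. It also carries the analysis, because it reduces the buyer's incentive constraints to the monotonicity of one function and lets the two sides be ironed separately. Without it, the buyer faces a multi-product screening problem with one product for each quality, and the seller's incentives tie the products together.

We ask how far the optimality of threshold mechanisms extends, and how much revenue they lose where it ends.

\subsection{Our Contributions}
We allow any valuation that is smooth in $t$ with positive slope, any strictly increasing Lipschitz reserve function, and any independent priors with positive continuous densities. Section~\ref{sec:prelim} gives the exact assumptions. Let $\omega(t)$ be the spread of $v_{tt}(t,q)/v_t(t,q)$ over $q$, and let $\Theta=\int\omega(t)\dd t$. This number does not depend on the priors or on the reserve price.

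Theorem~\ref{thm:exact} replaces linearity by a necessary and sufficient condition. For a given valuation and given priors, threshold mechanisms are optimal for every reserve function (of any sign) if and only if $\omega$ vanishes almost everywhere on the set of ironed buyer types. Under this condition we give the optimal mechanism in closed form. The condition covers all linear valuations, all nonlinear valuations with monotone virtual values, and cases in between. As a corollary, the valuations of Fan and Shen are, up to relabeling $t$, the only ones for which threshold mechanisms are optimal for all priors and reserve functions.

Theorem~\ref{thm:general} needs no such condition. It constructs a threshold mechanism $\tau^\circ$ such that
\[
\OPT\le \Rev(\tau^\circ)+\frac{\Theta}{2}\,\PP ,
\]
where $\OPT$ is the optimal revenue and $\PP$ is the revenue of the best pair of posted prices. Posted prices also form a threshold mechanism, so threshold mechanisms lose a factor of at most $1+\Theta/2$. Within our standing assumptions, which require $k>0$, the case $\Theta=0$ contains both optimality theorems of Fan and Shen.

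Theorem~\ref{thm:tight} determines the worst-case loss to first order at both ends of the scale. The factor is $1+\Theta/2-O(\Theta^2)$ for small $\Theta$ and $(1+o(1))\Theta/4$ for large $\Theta$.

\subsection{Additional Related Works}
\paragraph{Bilateral trade and mediation.}
\citet{MS} find a broker's optimal mechanism under private values, and \citet{Gresik} studies incentive efficient trade under interdependent values. \citet{LSX} obtain threshold mechanisms for selling information to a buyer with a linear valuation. \citet{FSTW} study a mediation model in which misreporting interacts with disobedience. We keep the model of \citet{FS}, in which the players cannot trade on their own.

\paragraph{Ironing.}
Ironing is due to \citet{Myerson}. \citet{Toikka} and \citet{Augias} extend it to non-separable objectives, and \citet{NS} solve such problems by optimizing the inverse allocation pointwise. These results optimize over one monotone function. The sufficiency half of Theorem~\ref{thm:exact} combines their ideas with a rearrangement step. Our other results concern the case in which that reduction is invalid. That lotteries can help when types are bunched was shown by \citet{Strausz} for a single agent.

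\paragraph{Multi-product pricing.}
\citet{HH}, \citet{BBHS} and \citet{Yang} give conditions, based on ordered value ratios or elasticities, under which a monopolist's optimal menu is simple. We assume no such ordering, and our products are supplied by a privately informed seller. Without restrictions, simple menus can lose an unbounded factor \citep{BCKW,HN}. Our lower bounds borrow from the latter two papers the device of placing types at widely separated scales.

\paragraph{Bayesian and dominant-strategy implementation.}
\citet{GGKMS} prove that the two notions are equivalent for linear utilities and independent one-dimensional private types. \citet{Whitmeyer} shows that, on finite domains, this equivalence holds in all environments exactly when types act through one scalar index. His condition is the analogue of $\Theta=0$, and his theorem is the closest precedent for Corollary~\ref{cor:linear}. His converse varies the whole social choice environment and concerns payoff equivalence. The converse in Theorem~\ref{thm:exact} varies only the reserve function and concerns optimal revenue.

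\section{Preliminaries}\label{sec:prelim}
The buyer's type $t\in T=[t_1,t_2]$ and the quality $q\in Q=[q_1,q_2]$ are independent, with distributions $F$ and $G$. The item is worth $v(t,q)$ to the buyer and $r(q)$ to the seller, and utilities are quasi-linear. Write $D(t)=1-F(t)$ and $y^\pm=\max\{\pm y,0\}$. We assume the following throughout.
\begin{itemize}
\item $F$ and $G$ have positive continuous densities $f$ and $g$.
\item $v$ is bounded, measurable in $q$ and differentiable in $t$. The derivative $v_t$ lies between two positive constants and is Lipschitz in $t$, uniformly in $q$.
\item The \emph{reserve function} $r:Q\to\mathbb R$ is Lipschitz and strictly increasing.
\end{itemize}
We impose no signs on $v$ and $r$, since adding a common constant to both leaves the problem unchanged. Redefining $v(\cdot,q)$ on a null set of qualities is also harmless, and we do so when convenient.

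\begin{definition}[Nonlinearity]
Let $A(t,q)=v_{tt}(t,q)/v_t(t,q)$ where $v_{tt}$ exists, and $A(t,q)=0$ elsewhere. For a measurable set $J\subseteq T$, put
\[
\omega(t)=\esssup_{q}A(t,q)-\essinf_{q}A(t,q),\qquad \Theta(J)=\int_J\omega(t)\dd t .
\]
The \emph{nonlinearity} of $v$ is $\Theta=\Theta(T)$.
\end{definition}

Integrating $A=\partial_t\ln v_t$ twice shows that, for an interval $J$, we have $\Theta(J)=0$ if and only if
\begin{equation}\label{eq:linear}
v(t,q)=\alpha_1(q)u(t)+\alpha_2(q)\quad\text{for all $t\in J$ and almost all $q$,}
\end{equation}
for some $\alpha_1>0$, some $\alpha_2$ and some strictly increasing $u$.

We use the envelope theorem in the following elementary form \citep[see][]{MSe}. A pointwise maximum of uniformly Lipschitz functions is Lipschitz. At an interior point where both it and a maximizing function are differentiable, the two derivatives agree.

\section{Mechanism Space}
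\begin{definition}[Feasible Mechanism]
A direct mechanism $(\pi,p_b,p_s)$ consists of measurable functions giving the probability $\pi(t,q)$ of trade, the buyer's expected payment $p_b(t)$ and the seller's expected receipt $p_s(q)$. Let $X(q)=\int\pi(t,q)\dd F(t)$. The mechanism is \emph{feasible} if, for all $t,t'\in T$ and $q,q'\in Q$,
\begin{align}
\int\pi(t,q)v(t,q)\dd G-p_b(t)&\ge\max\Big\{0,\int\pi(t',q)v(t,q)\dd G-p_b(t')\Big\},\label{eq:buyer}\\
p_s(q)-r(q)X(q)&\ge\max\{0,\;p_s(q')-r(q)X(q')\}.\label{eq:seller}
\end{align}
Its revenue is $\int p_b\dd F-\int p_s\dd G$. The supremum over feasible mechanisms is $\OPT$.
\end{definition}

This benchmark covers the multi-round protocols of \citet{FS}. In an equilibrium of such a protocol with voluntary participation, each type can stay out or copy the strategy of another type. The equilibrium trade probabilities and expected payments therefore satisfy \eqref{eq:buyer} and \eqref{eq:seller}.

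Conversely, in every mechanism we construct, a type that trades with probability zero has zero payment. Such a mechanism can be run in the format of Fan and Shen. The mediator collects reports and recommends trade with probability $\pi(t,q)$. If both players accept, the buyer pays $p_b(t)/\int\pi(t,q)\dd G$ and the seller receives $p_s(q)/X(q)$. Refusal gives zero surplus, so \eqref{eq:buyer} and \eqref{eq:seller} also rule out refusing, with or without a misreport.

\section{Problem Analysis}\label{sec:analysis}
Define the buyer's virtual value and the seller's virtual cost by
\[
\phi(t,q)=v(t,q)-\frac{D(t)}{f(t)}v_t(t,q),\qquad c(q)=r(q)+\frac{G(q)}{g(q)}r'(q).
\]
Both are bounded, and
\begin{equation}\label{eq:primitive}
\int_t^{t_2}\phi(y,q)\dd F(y)=D(t)v(t,q),\qquad\int_{q_1}^x c\dd G=r(x)G(x).
\end{equation}
The next two lemmas are standard. Their proofs are in Appendix~\ref{app:analysis}.

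\begin{lemma}\label{lem:basic}
In a feasible mechanism, $X$ is non-increasing, $\int p_s\dd G\ge\int cX\dd G$, and the revenue is at most $\iint\pi(\phi-c)\dd F\dd G$. Conversely, if $X$ is non-increasing, then
\begin{equation}\label{eq:ps}
p_s(q)=r(q)X(q)+\int_q^{q_2}r'(y)X(y)\dd y
\end{equation}
satisfies \eqref{eq:seller} and $\int p_s\dd G=\int cX\dd G$.
\end{lemma}

\begin{lemma}\label{lem:cutoff}
Assign to each quality a possibly random cutoff $\tau(q)\in T$, and let
\begin{equation}\label{eq:pb}
\pi(t,q)=\Pr[t\ge\tau(q)],\qquad p_b(t)=\int\E\big[\one\{t\ge\tau(q)\}\,v(\tau(q),q)\big]\dd G .
\end{equation}
Then \eqref{eq:buyer} holds. If $X(q)=\E[D(\tau(q))]$ is non-increasing, then \eqref{eq:ps} completes a feasible mechanism, whose revenue is
\begin{equation}\label{eq:rev}
\Rev(\tau)=\int\E\big[D(\tau(q))\big(v(\tau(q),q)-c(q)\big)\big]\dd G=\iint\pi(\phi-c)\dd F\dd G .
\end{equation}
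\end{lemma}

\begin{definition}[Threshold Mechanism]
A threshold mechanism is given by a deterministic non-decreasing cutoff $\tau:Q\to T$, together with \eqref{eq:ps} and \eqref{eq:pb}. The supremum of their revenues is $\THR$.
\end{definition}

Up to null sets, these are the rules ``trade if $\lambda(t)\ge\eta(q)$'' of Fan and Shen, with $\lambda$ and $\eta$ non-decreasing. By Lemma~\ref{lem:basic}, no other feasible payments earn more from the same rule. The cutoff $t_2$ amounts to no trade.

A \emph{pair of posted prices} is the threshold mechanism with cutoff $t$ for $q\le x$ and cutoff $t_2$ for $q>x$. It offers $r(x)$ to the seller and asks $\E[v(t,q)\mid q\le x]$ of the buyer. The best pair earns
\[
\PP=\max_{t\in T,\,x\in Q}D(t)\int_{q_1}^x\big(v(t,q)-c(q)\big)\dd G\;\le\;\THR .
\]

\section{The Optimal Mechanism}\label{sec:exact}
We begin by ironing the buyer's side separately for each quality.

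\begin{definition}[Ironing Set]
For $z\in[0,1]$ let $R_q(z)=z\,v(D^{-1}(z),q)$, and let $\bar R_q$ be the least concave majorant of $R_q$. Put
\[
\bar\phi(t,q)=\bar R_q'(D(t)),\qquad H(t,q)=\bar R_q(D(t))-R_q(D(t)),
\]
using left derivatives, except at $z=0$. The \emph{ironing set} is $B=\{t:\int H(t,q)\dd G>0\}$.
\end{definition}

The set $B$ is an open subset of $(t_1,t_2)$ and does not depend on $r$. The function $\bar\phi$ is bounded and non-decreasing in $t$. By \eqref{eq:primitive}, $\partial_tH=(\phi-\bar\phi)f$ almost everywhere.

\begin{theorem}\label{thm:exact}
Fix $v$, $F$ and $G$ as in Section~\ref{sec:prelim}. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Theta(B)=0$;
\item[(ii)] $\OPT=\THR$ for every strictly increasing Lipschitz $r:Q\to\mathbb R$.
\end{enumerate}
Under (i), let
\[
\kappa(t)=\max\argmax_{x\in Q}\Big\{\int_{q_1}^x\bar\phi(t,q)\dd G-r(x)G(x)\Big\}.
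\]
Then the threshold mechanism with cutoff $\tau^*(q)=\inf\{t:\kappa(t)\ge q\}$, where $\inf\emptyset=t_2$, is optimal.
\end{theorem}

Condition (i) holds for every linear valuation, because then $\omega=0$. It also holds whenever $\phi$ is non-decreasing in $t$, because then $B=\emptyset$. An example is any $v$ that is concave in $t$, combined with a regular $F$. No monotonicity in $q$ is required of $v$ or $c$.

\begin{corollary}\label{cor:linear}
Fix $v$ and $G$. Then $\OPT=\THR$ for all $F$ and $r$ as in Section~\ref{sec:prelim} if and only if $v$ has the form \eqref{eq:linear} on $T$.
\end{corollary}

\begin{example}
Let $t$ and $q$ be uniform on $[0,1]$, and let $v(t,q)=t+q(3+t^2)$. Here $\Theta=\ln3$, so no relabeling of $t$ makes $v$ linear. The virtual value $\phi=2t-1+q(3t^2-2t+3)$ is non-decreasing in $t$, so Theorem~\ref{thm:exact} applies.
\begin{itemize}
\item If $r(q)=3q/2$, then $\kappa(t)=0$ for $t\le1/2$ and $\kappa(t)=1$ for $t\ge1/\sqrt3$. In between, $\kappa(t)=(2t-1)/(2t-3t^2)$.
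\item If $r(q)=q$, the objective defining $\kappa$ is convex in $x$, and all qualities trade exactly when $t\ge1/3$. It is optimal to offer $1$ to the seller and to ask $17/9$ of the buyer.
\end{itemize}
\end{example}

We prove the two directions of Theorem~\ref{thm:exact} in turn. The proofs of Corollary~\ref{cor:linear} and Lemma~\ref{lem:pool} are in Appendix~\ref{app:exact}.

\begin{proof}[Proof that (i) implies (ii) and that $\tau^*$ is optimal]
The function $H$ is continuous in $t$, and $B$ has countably many components. After changing $v$ on a null set of qualities, we may therefore assume two things for every $q$: that $H(\cdot,q)$ vanishes outside $B$, and that \eqref{eq:linear} holds on the closure of each component of $B$. In particular, $\phi=\bar\phi$ almost everywhere outside $B$.

Let $J=(a,b)$ be a component. Since $\bar R_q$ touches $R_q$ at $D(a)$ and $D(b)$, between these points it is the least concave majorant of the restriction of $R_q$. By \eqref{eq:linear}, it follows that $H(t,q)=\alpha_1(q)H_0(t)$ on $[a,b]$ for a single function $H_0$. This function vanishes at $a$ and $b$, and it is positive on $J$ because $J\subseteq B$. Hence $\bar\phi(\cdot,q)$ is constant on $J$ for every $q$, and so is $\kappa$.

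Take a feasible mechanism. Adding the constraints \eqref{eq:buyer} of two types in $J$ shows that $Y(t)=\int\alpha_1(q)\pi(t,q)\dd G$ is non-decreasing on $J$. Therefore
\begin{equation}\label{eq:ibp}
\int_J\int\pi(\phi-\bar\phi)\dd G\dd F=\int_JY\dd H_0=-\int_JH_0\dd Y\le0 .
\end{equation}
By Lemma~\ref{lem:basic}, the revenue is then at most
\begin{align*}
\iint\pi(\bar\phi-c)\dd F\dd G&\le\iint\one\{D(t)<X(q)\}(\bar\phi-c)\dd F\dd G\\
&\le\int\max_{x\in Q}\int_{q_1}^x(\bar\phi-c)\dd G\dd F .
\end{align*}
The first inequality moves the trade probability $X(q)$ to the highest buyer types, where $\bar\phi(\cdot,q)$ is largest. The second holds because $\{q:X(q)>D(t)\}$ is an initial segment of $Q$.

Since $\bar\phi$ is non-decreasing in $t$, the objective defining $\kappa$ has increasing differences in $(t,x)$, and $\kappa$ is non-decreasing. So the rule of $\tau^*$ equals $\one\{q\le\kappa(t)\}$ almost everywhere. This rule attains the last bound. It also gives equality in \eqref{eq:ibp}, because $\kappa$ is constant on each $J$. By \eqref{eq:rev}, $\tau^*$ is optimal.
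\end{proof}

For the converse, we choose reserve functions under which the best threshold mechanism treats an interval of qualities alike. Fix $x\in(q_1,q_2)$ and let $I=[x,q_2]$. Let $R_I=\int_IR_q\dd G$, with least concave majorant $\bar R_I$. A \emph{$z$-scheme} is a pair $(\pi,p)$, with $\pi:T\times I\to[0,1]$, that satisfies \eqref{eq:buyer} with the integrals restricted to $I$ and has $\int\pi(t,q)\dd F=z$ for every $q\in I$.

\begin{lemma}\label{lem:pool}
If (ii) holds, then every $z$-scheme satisfies $\int p\dd F\le\bar R_I(z)$.
\end{lemma}

\begin{proof}[Proof that (ii) implies (i)]
\emph{Step 1: ironing commutes with averaging.} Fix $z$. For each $q\in I$, take the nearest points on either side of $z$ at which $\bar R_q=R_q$, and randomize between the corresponding cutoffs so that the trade probability is $z$. This is a $z$-scheme with expected payment $\int_I\bar R_q(z)\dd G$. Lemma~\ref{lem:pool} gives $\int_I\bar R_q\dd G\le\bar R_I$. The left side is a concave majorant of $R_I$, so equality holds. Hence
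\[
B_I:=\Big\{t:\int_IH(t,q)\dd G>0\Big\}=\{t:\bar R_I(D(t))>R_I(D(t))\}.
\]

\emph{Step 2: net values on an ironed interval.} Let $J=(a,b)$ be a component of $B_I$. Then $\bar R_I$ is affine on $[D(b),D(a)]$ and equals $R_I$ at the endpoints. We have $b<t_2$, since otherwise $\bar R_I(z)=z\int_Iv(a,q)\dd G<R_I(z)$ for $0<z<D(a)$.

Let $z\mapsto S(q)+\gamma(q)z$ be the chord of $R_q$ between $D(b)$ and $D(a)$, and put $s(t,q)=v(t,q)-\gamma(q)$. Then
\begin{equation}\label{eq:chord}
D(a)s(a,q)=D(b)s(b,q)=S(q),\qquad \bar R_I(z)=\int_I(S+\gamma z)\dd G\quad\text{on }[D(b),D(a)].
\end{equation}
As $s(a,q)<s(b,q)$ and $D(a)>D(b)>0$, we have $S>0$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(I,G)$, and $s(t)$ for $s(t,\cdot)$. The \emph{net price} of an allocation $\pi(t,\cdot)$ is $p(t)-\langle\gamma,\pi(t,\cdot)\rangle$. Thus type $t$ evaluates an option by its inner product with $s(t)$, minus its net price.

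\emph{Step 3: every $s(t)$ with $t\in J$ is a multiple of $S$.} Suppose this fails at $t_0\in J$. Rescaling the component of $s(t_0)$ orthogonal to $S$ gives a bounded function $d$ with $\langle S,d\rangle=0$ and $\langle s(t_0),d\rangle=2$. The function $\delta(t)=\langle s(t),d\rangle-1$ is Lipschitz, with $\delta(a)=\delta(b)=-1$ and $\delta(t_0)=1$. So $Z=\{t\in J:\delta(t)>0\}$ has probability $F(Z)>0$.

Let $\lambda(q)=\frac12-\varepsilon d(q)F(Z)/F(J)$, where $\varepsilon>0$ is so small that $\lambda$ and $\lambda+\varepsilon d$ take values in $[\frac14,\frac34]$. Give quality $q$ the cutoff $a$ with probability $\lambda(q)$, and the cutoff $b$ otherwise. By \eqref{eq:chord}, the expected net price is $\int_IS\dd G$. All types in $[a,b)$ receive the same option $O$, whose allocation is $\lambda$.

Now add an option $O'$ with allocation $\lambda+\varepsilon d$, at a net price $\varepsilon$ above that of $O$. Type $t$ values $O'$ at $\varepsilon\delta(t)$ more than $O$. A type $t\le a$ prefers its own option to $O$ by $\langle s(a)-s(t),\lambda\rangle$, and a type $t\ge b$ does so by $\langle s(t)-s(b),1-\lambda\rangle$. Both margins are at least $C_0\operatorname{dist}(t,J)$, with $C_0>0$ independent of $\varepsilon$. On the other hand, $\delta(t)\le C_1\operatorname{dist}(t,J)$ outside $J$, where $C_1$ is the Lipschitz constant of $\delta$. For small $\varepsilon$, moving exactly the types in $Z$ to $O'$ therefore preserves \eqref{eq:buyer}.

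After this move, each $q\in I$ trades with probability
\[
D(b)+\lambda(q)F(J)+\varepsilon d(q)F(Z)=D(b)+F(J)/2=:z .
\]
We have built a $z$-scheme with expected payment $\int_I(S+\gamma z)\dd G+\varepsilon F(Z)>\bar R_I(z)$. This contradicts Lemma~\ref{lem:pool}.

\emph{Step 4: conclusion.} By Step 3 and continuity in $t$, there is a function $u$ such that $v(t,q)=S(q)u(t)+\gamma(q)$ for all $t\in J$ and almost all $q\in I$. So for almost every $t\in B_I$, the function $A(t,\cdot)$ is essentially constant on $I$. Let $x$ decrease to $q_1$ along a sequence. The sets $B_I$ increase to $B$, and hence $\omega=0$ almost everywhere on $B$.
\end{proof}

\section{Threshold Mechanisms in General Cases}\label{sec:general}
We now drop condition (i). The plan is to build a linear instance that stays close to the given one, and to use the cutoff that is optimal for it. Extend $v(\cdot,q)$ to $\mathbb R$ along its tangent lines at $t_1$ and $t_2$, so that $A=\omega=0$ outside $T$.

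\begin{definition}[Linearized Mechanism]\label{def:lin}\leavevmode
\begin{enumerate}
\item For $a\in\mathbb R$, let $\Gamma(a)=\max_{x\in Q}\int_{q_1}^x(v(a,q)-c(q))\dd G$, and let $K(a)$ be the largest maximizer.
\item The \emph{break-even type} of quality $q>q_1$ is $\xi(q)=\inf\{a:K(a)\ge q\}$. Define $\xi(q_1)$ as the right limit, and let $Q_a=\{q:\xi(q)\le a\}$.
\item Average the curvature over the qualities that have broken even:
\[
\bar A(a)=\frac{\int_{Q_a}A(a,q)v_t(a,q)\dd G}{\int_{Q_a}v_t(a,q)\dd G},
\]
with $\bar A(a)=0$ if $Q_a$ is null. Define $u$ by $u(t_1)=0$ and $u'(t)=\exp\int_{t_1}^t\bar A(a)\dd a$.
\item Set $\displaystyle\tau^\circ(q)=\max\argmax_{t\in T}D(t)\big(u(t)-u(\xi(q))\big)$.
\end{enumerate}
\end{definition}

By increasing differences, $K$ is non-decreasing. It equals $q_1$ for very negative $a$ and $q_2$ for large $a$, so $\xi$ is bounded and non-decreasing. Again by increasing differences, $\tau^\circ(q)$ is a non-decreasing function of $\xi(q)$. Thus $\tau^\circ$ defines a threshold mechanism.

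\begin{theorem}\label{thm:general}
In every instance satisfying the assumptions of Section~\ref{sec:prelim},
\begin{equation}\label{eq:main}
\OPT\le\Rev(\tau^\circ)+\frac\Theta2\,\PP\le\Big(1+\frac\Theta2\Big)\max\{\Rev(\tau^\circ),\PP\}.
\end{equation}
Moreover, for every $\ell>0$,
\begin{equation}\label{eq:large}
\OPT\le e^{\ell}\,\Rev(\tau^\circ)+\Big(\frac14+\frac2\ell\Big)\Theta\,\PP .
\end{equation}
\end{theorem}

The proof uses four lemmas. The first replaces the seller's incentive constraints by a shadow cost. In this section, put
\[
\tilde c(q)=v(\xi(q),q),\qquad s(t,q)=v(t,q)-\tilde c(q).
\]

\begin{lemma}\label{lem:shadow}
We have $\Gamma'(a)=\int_{Q_a}v_t(a,q)\dd G$ almost everywhere. For every non-increasing $X:Q\to[0,1]$, we have $\int\tilde cX\dd G\le\int cX\dd G$. Finally,
\begin{equation}\label{eq:revcirc}
\Rev(\tau^\circ)=\int D(\tau^\circ(q))\,s(\tau^\circ(q),q)^+\dd G .
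\end{equation}
\end{lemma}
\begin{proof}
A limit of maximizers is a maximizer, so $K$ is right-continuous. Hence $Q_a=[q_1,K(a)]$, except possibly for the point $q_1$. The envelope theorem gives the formula for $\Gamma'$. Since $\Gamma$ vanishes for very negative $a$, integration yields $\Gamma(a)=\int_{Q_a}s(a,q)\dd G=\int s(a,q)^+\dd G$. Comparing this with the definition of $\Gamma$ gives
\begin{equation}\label{eq:equal}
\int_{Q_a}(c-\tilde c)\dd G=0\quad\text{for all }a .
\end{equation}
By taking limits, the same holds on the sets $\{\xi<a\}$.

Given $x\in Q$, let $a=\xi(x)$. Then $s(a,q)\ge0$ for $q\le x$, and $s(a,q)\le0$ for $q\ge x$. So
\[
\int_{q_1}^x(v(a,q)-c)\dd G\le\Gamma(a)=\int_{q_1}^x(v(a,q)-\tilde c)\dd G,
\]
that is, $\int_{q_1}^x(c-\tilde c)\dd G\ge0$. The level sets $\{X>z\}$ are initial segments of $Q$, and integrating over $z$ proves the second claim.

For $X=D\circ\tau^\circ$, each level set has the form $Q_a$ or $\{\xi<a\}$. By \eqref{eq:equal}, we may replace $c$ by $\tilde c$ in the first expression of \eqref{eq:rev}. If $\xi(q)<t_2$, then $\tau^\circ(q)>\xi(q)$ and $s(\tau^\circ(q),q)>0$. Otherwise $\tau^\circ(q)=t_2$ and $D(\tau^\circ(q))=0$. This gives \eqref{eq:revcirc}.
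\end{proof}

The second lemma bounds the revenue of an arbitrary mechanism, one quality at a time. The \emph{ascent} of a function $W:T\to[0,\infty)$ is
\[
\Asc(W)=\sup_{N,\;y_1\le\dots\le y_N}\Big\{W(y_1)+\sum_{j=2}^N\big(W(y_j)-W(y_{j-1})\big)^+\Big\}.
\]
The ascent of a non-negative combination or integral of functions is at most the same combination of their ascents. If $W$ is quasi-concave, then $\Asc(W)=\sup W$.

\begin{lemma}\label{lem:ascent}
Let $\hat D:T\to[0,1]$ be non-increasing, with $\hat D\ge D$. Let $V$ be integrable and satisfy $\Asc\big(\hat D\,s(\cdot,q)^+\big)\le V(q)$ for all $q$. Then $\OPT\le\int V\dd G$.
\end{lemma}
\begin{proof}
Take a feasible mechanism, and let $n(t)=p_b(t)-\int\pi(t,q)\tilde c(q)\dd G$. By Lemmas~\ref{lem:basic} and~\ref{lem:shadow}, the revenue is at most $\int n\dd F$. The function $n$ is bounded above by \eqref{eq:buyer}. It need not be monotone, so we look at the types where it first exceeds given levels.

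Fix $\varepsilon>0$, and let $T_1\supseteq\dots\supseteq T_N$ be the non-empty sets among $T_j=\{t:n(t)>j\varepsilon\}$, $j\ge1$. If there are none, the revenue is at most $\varepsilon$. Otherwise choose $y_j\in T_j$ so close to $\inf T_j$ that $D(y_j)\ge F(T_j)-1/N$. Replacing $y_j$ by $\min_{i\ge j}y_i$, we may assume $y_1\le\dots\le y_N$.

Write $n_j=n(y_j)$, $\pi_j=\pi(y_j,\cdot)$ and $\hat D_j=\hat D(y_j)$, with $n_0=\pi_0=\hat D_{N+1}=0$. Since $n\le\varepsilon+\varepsilon\sum_j\one_{T_j}$,
\begin{align*}
\int n\dd F-2\varepsilon\le\varepsilon\sum_j\hat D_j&=\sum_jj\varepsilon(\hat D_j-\hat D_{j+1})\\
&\le\sum_jn_j(\hat D_j-\hat D_{j+1})=\sum_j\hat D_j(n_j-n_{j-1}).
\end{align*}
Constraint \eqref{eq:buyer} gives $n_j-n_{j-1}\le\int s(y_j,q)(\pi_j-\pi_{j-1})\dd G$. Put $W_j(q)=\hat D_js(y_j,q)$ and $W_{N+1}=0$. The last sum is then at most
\[
\int\sum_j\pi_j(W_j-W_{j+1})\dd G\le\int\sum_j(W_j-W_{j+1})^+\dd G .
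\]
If $s(y_j,q)<0$, then $W_j\le\hat D_{j+1}s(y_j,q)\le W_{j+1}$, and the $j$-th term vanishes. Otherwise both $W_j$ and $W_{j+1}$ are non-negative. The integrand is therefore at most the total decrease of the sequence $0,W_1^+,\dots,W_N^+,0$. This equals its total increase, which is at most $V(q)$. Now let $\varepsilon\to0$.
\end{proof}

Next we describe the linear instance. Its net values are $\alpha(q)\big(u(t)-u(\xi(q))\big)$, and its benchmark revenue is $L$, where
\begin{gather*}
m(t,q)=\frac{v_t(t,q)}{u'(t)},\qquad\alpha(q)=m(\xi(q),q),\\
M(a)=\max_{t\in T}D(t)\big(u(t)-u(a)\big)^+,\qquad L=\int\alpha(q)M(\xi(q))\dd G .
\end{gather*}
For each $q$, the function $m(\cdot,q)$ is Lipschitz, with derivative $m_t:=m(A-\bar A)$ almost everywhere. We measure the departure from the linear instance by
\[
\Delta^\pm(q)=\int_{\xi(q)}^\infty M(a)\,m_t(a,q)^\pm\dd a .
\]
Our choice of $u$ lets us charge these errors to posted prices.

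\begin{lemma}\label{lem:error}
Let $\mu(a)=\int_{Q_a}m(a,q)\dd G$. Then
\begin{equation}\label{eq:mu}
\mu(a)=\int_{Q_a}\alpha\dd G,\qquad\Gamma(t)=\int\alpha(q)\big(u(t)-u(\xi(q))\big)^+\dd G,\qquad\mu(a)M(a)\le\PP .
\end{equation}
Moreover, $\int\Delta^\pm\dd G\le\frac\Theta4\PP$.
\end{lemma}
\begin{proof}
The definition of $\bar A$ says that $\int_{Q_y}m_t(y,q)\dd G=0$ for all $y$. By Fubini's theorem,
\[
\mu(a)=\int_{Q_a}\alpha\dd G+\int_{-\infty}^a\int_{Q_y}m_t(y,q)\dd G\dd y=\int_{Q_a}\alpha\dd G .
\]
Lemma~\ref{lem:shadow} gives $\Gamma'=\mu u'$, and integration gives the second identity. It follows that $\Gamma(t)\ge\mu(a)(u(t)-u(a))^+$. Since $\PP=\max_{t\in T}D(t)\Gamma(t)$, we obtain $\mu(a)M(a)\le\PP$.

Suppose $\mu(a)>0$. Under the probability measure $m(a,q)\dd G/\mu(a)$ on $Q_a$, the variable $A(a,q)-\bar A(a)$ has mean zero and lies in an interval of length $\omega(a)$. Its standard deviation, and hence its mean absolute value, is at most $\omega(a)/2$. Its positive and negative parts have equal means, so $\int_{Q_a}m_t^\pm\dd G\le\omega(a)\mu(a)/4$. This is trivially true when $\mu(a)=0$. Therefore
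\[
\int\Delta^\pm\dd G=\int_{\mathbb R}M(a)\int_{Q_a}m_t(a,q)^\pm\dd G\dd a\le\frac14\int_T\omega(a)\mu(a)M(a)\dd a\le\frac\Theta4\PP .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sandwich}
We have $\OPT\le L+\int\Delta^+\dd G$ and $\Rev(\tau^\circ)\ge L-\int\Delta^-\dd G$.
\end{lemma}
\begin{proof}
We fix $q$ and suppress it from the notation. Since $s(t)=\int_\xi^tm(y)u'(y)\dd y$,
\[
s(t)^+=\alpha\,\big(u(t)-u(\xi)\big)^++\int_\xi^\infty\big(u(t)-u(a)\big)^+m_t(a)\dd a .
\]
Setting $t=\tau^\circ$ and multiplying by $D(\tau^\circ)$ gives $D(\tau^\circ)s(\tau^\circ)^+\ge\alpha M(\xi)-\Delta^-$. With \eqref{eq:revcirc}, this proves the second claim.

For the first claim, we iron the distribution of $u(t)$. Note that $M(a)>0$ for $a<t_2$, and define $\hat D$ on $T$ by
\[
\frac1{\hat D(t)}=\max\Big\{1,\;\sup_{a<t_2}\frac{u(t)-u(a)}{M(a)}\Big\}\in[1,\infty].
\]
The right side is at most $1/D(t)$, and it is a non-decreasing convex function of $u(t)$. So $\hat D$ is non-increasing and $\hat D\ge D$. Let $\Pi_a(t)=\hat D(t)(u(t)-u(a))^+$. By construction, $\Pi_a\le M(a)$. For $y>0$, the set
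\[
\{t:\Pi_a(t)\ge y\}=\{t:u(t)-u(a)\ge y/\hat D(t)\}
\]
is an interval, by convexity. Thus $\Pi_a$ is quasi-concave, and $\Asc(\Pi_a)\le M(a)$ for every $a\in\mathbb R$.

We now decompose $s^+$ using only non-negative coefficients. For $y\ge\xi$, let $\nu(y)=\exp\big(-\int_\xi^ym_t^-/m\big)$, which is non-increasing. Then $(m/\nu)'=m_t^+/\nu$, so
\[
m(y)=\alpha\,\nu(y)+\int_\xi^ym_t(a)^+\frac{\nu(y)}{\nu(a)}\dd a .
\]
Integrating against $u'(y)\dd y$ gives
\[
s(t)^+=\alpha\,h_\xi(t)+\int_\xi^\infty m_t(a)^+h_a(t)\dd a,\qquad h_a(t)=\int_a^{\max\{a,t\}}\frac{\nu(y)}{\nu(a)}u'(y)\dd y .
\]
We can write $\hat Dh_a=\sigma_a\Pi_a$, where $\sigma_a(t)$ is the $u'$-weighted average of $\nu/\nu(a)$ on $[a,t]$, and $\sigma_a(t)=1$ for $t\le a$. The function $\sigma_a$ is non-increasing, with values in $[0,1]$. So for $t<t'$,
\[
\sigma_a(t')\Pi_a(t')-\sigma_a(t)\Pi_a(t)\le\sigma_a(t)\big(\Pi_a(t')-\Pi_a(t)\big)\le\big(\Pi_a(t')-\Pi_a(t)\big)^+ .
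\]
Hence $\Asc(\hat Dh_a)\le M(a)$, and $\Asc(\hat Ds^+)\le\alpha M(\xi)+\Delta^+$. Since $\hat D$ does not depend on $q$, Lemma~\ref{lem:ascent} gives the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Lemmas~\ref{lem:error} and~\ref{lem:sandwich} give
\[
\OPT\le L+\frac\Theta4\PP\qquad\text{and}\qquad L\le\Rev(\tau^\circ)+\frac\Theta4\PP ,
\]
which prove \eqref{eq:main}. For \eqref{eq:large}, it suffices to show that $L\le e^\ell\Rev(\tau^\circ)+2(\Theta/\ell)\PP$.

For $1\le j\le\lfloor\Theta/\ell\rfloor$, choose $z_j\in T$ with $\int_{t_1}^{z_j}\omega=j\ell$. Qualities with $\xi(q)\ge t_2$ contribute nothing to $L$. For any other quality, consider the interval $[\xi(q),\tau^\circ(q)]$.

Suppose it contains no $z_j$. Then the integral of $\omega$ over it is at most $\ell$. For almost every $q$, we have $|A(a,q)-\bar A(a)|\le\omega(a)$ at almost every $a>\xi(q)$. Hence $m\ge e^{-\ell}\alpha$ on the interval, and $\alpha M(\xi)\le e^\ell D(\tau^\circ)s(\tau^\circ)^+$. By \eqref{eq:revcirc}, these qualities contribute at most $e^\ell\Rev(\tau^\circ)$ to $L$.

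Suppose instead that it contains $z_j$. Then
\[
M(\xi)=D(\tau^\circ)\big(u(\tau^\circ)-u(\xi)\big)\le M(z_j)+D(z_j)\big(u(z_j)-u(\xi)\big).
\]
All such qualities lie in $Q_{z_j}$. By \eqref{eq:mu}, they contribute at most $\mu(z_j)M(z_j)+D(z_j)\Gamma(z_j)\le2\PP$. Summing over $j$ completes the proof.
\end{proof}

Neither the constant $1/2$ in \eqref{eq:main} nor the constant $1/4$ in \eqref{eq:large} can be lowered, whichever threshold mechanism is used.

\begin{theorem}\label{thm:tight}
For $\theta>0$, let $\rho(\theta)$ be the supremum of $\OPT/\THR$ over the instances of Section~\ref{sec:prelim} with $\Theta=\theta$ and $\THR>0$. Then
\[
1+\max\Big\{\frac{1-e^{-\theta}}2,\;\frac\theta4\Big\}\le\rho(\theta)\le1+\frac\theta2 .
\]
Moreover, $\rho(\theta)=1+\theta/2-O(\theta^2)$ as $\theta\to0$, and $\rho(\theta)=\theta/4+O(\theta/\ln\theta)$ as $\theta\to\infty$. The lower bounds hold even with $G$ uniform and $r(q)=q$.
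\end{theorem}

The proof is in Appendix~\ref{app:general}.

\section{Discussion}
We record two consequences for the way a mediator operates.

\begin{fact}
A mediator who discloses the reported quality to the buyer and never randomizes loses a factor of at most $1+\Theta/2$.
\end{fact}
A threshold mechanism can be run by telling the buyer $q$ and asking the price $v(\tau(q),q)$. As an illustration, $v(t,q)=\sqrt{t+q}$ on $[1,4]\times[0,1]$ has $\Theta=\frac12\ln\frac85$. Such a mediator then keeps more than $89\%$ of the optimal revenue, for all priors and reserve functions allowed in Section~\ref{sec:prelim}.

\begin{fact}
For large $\Theta$, randomization alone accounts for the leading term of the worst-case gap.
\end{fact}
The mechanism that yields $1+\theta/4$ in Appendix~\ref{app:general} uses only random cutoffs, so it could disclose the quality as well. Its lotteries let the mediator aim each quality at a different buyer type while giving all qualities the same probability of sale.

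\section{Conclusion}
For smooth valuations with positive slope in the buyer's type, we characterized when threshold mechanisms are optimal against every reserve function, and gave the optimal mechanism in that case. In all remaining cases, they lose a factor of at most $1+\Theta/2$, and the constant is best possible. We have not determined the exact optimal mechanism when $\Theta(B)>0$, nor the exact value of $\rho(\theta)$ at a fixed $\theta>0$.

\appendix
\section*{Appendix}
\section{Omitted Proofs in Section~\ref{sec:analysis}}\label{app:analysis}
\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
Adding the constraints \eqref{eq:seller} of $q$ and $q'$ gives $(r(q')-r(q))(X(q)-X(q'))\ge0$. So $X$ is non-increasing. By the envelope theorem, the seller's surplus $p_s-rX$ is Lipschitz, with derivative $-r'X$ almost everywhere. It is non-negative at $q_2$, so $p_s$ is at least the expression in \eqref{eq:ps}. By Fubini's theorem, that expression has mean $\int cX\dd G$.

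Likewise, the buyer's utility $U(t)$ is non-negative at $t_1$ and has derivative $\int\pi v_t\dd G$ almost everywhere. Hence $\int U\dd F\ge\iint\pi\,(D/f)\,v_t\dd F\dd G$, and $\int p_b\dd F\le\iint\pi\phi\dd F\dd G$. The revenue bound follows.

Conversely, under \eqref{eq:ps} the seller's surplus is non-negative. Reporting $q'$ in place of $q$ lowers it by $\int_q^{q'}r'(y)(X(y)-X(q'))\dd y$, which is non-negative when $X$ is non-increasing.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cutoff}}
\begin{proof}
Fix $q$ and a realization of $\tau(q)$. A truthful buyer obtains $(v(t,q)-v(\tau(q),q))^+$. Any other report yields either $v(t,q)-v(\tau(q),q)$ or $0$. Averaging proves \eqref{eq:buyer}. The remaining claims follow from Lemma~\ref{lem:basic} and \eqref{eq:primitive}.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:exact}}\label{app:exact}
\subsection{Proof of Lemma~\ref{lem:pool}}
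\begin{proof}
Fix $\beta\in\mathbb R$, and put $\beta_0=\beta/(1-G(x))$ and $N=\sup|\phi-\beta_0|$. Let $y$ be the median of $G$ conditional on $I$. We construct a reserve function whose virtual cost satisfies
\[
c\le\beta_0-N\ \text{ on }[q_1,x),\qquad c=\beta_0+N\ \text{ on }(x,y),\qquad c=\beta_0-N\ \text{ on }(y,q_2].
\]
On $[q_1,x]$, take $r(q)=q-N'$. The first condition holds when $N'$ is large. On $I$, define $r$ by $r(q)G(q)=r(x)G(x)+\int_x^qc\dd G$, with $c$ as prescribed. When $N'$ is large, $r<\beta_0-N\le c$ on $I$, so $r'=(c-r)g/G$ is positive and bounded there. Thus $r$ is a reserve function, and $\int_Ic\dd G=\beta$.

The function $\phi-c$ is non-negative for $q<x$, non-positive for $x<q<y$, and non-negative for $q>y$. Given a threshold mechanism $\tau$, replace its cutoff by $t_1$ below $x$ and by $\tau(y)$ on $I$. This removes trades only where $\phi-c\le0$ and adds trades only where $\phi-c\ge0$. By \eqref{eq:rev}, the revenue does not fall. Hence
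\[
\THR=C+\max_{z'\in[0,1]}\{R_I(z')-\beta z'\},\qquad C=\int_{q_1}^x\big(v(t_1,q)-c(q)\big)\dd G .
\]

Now extend a $z$-scheme by always trading each quality $q<x$ at the price $v(t_1,q)$. The result satisfies \eqref{eq:buyer} and has non-increasing $X$. With \eqref{eq:ps}, it is feasible and earns $C+\int p\dd F-\beta z$. By (ii),
\[
\int p\dd F\le\beta z+\max_{z'}\{R_I(z')-\beta z'\}.
\]
The infimum of the right side over $\beta$ is $\bar R_I(z)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:linear}}
\begin{proof}
If $\Theta=0$, then condition (i) of Theorem~\ref{thm:exact} holds for every $F$. If $\Theta>0$, choose $t_1<a<b<y<t_2$ with $\Theta([a,b])>0$. Choose $F$ with $D(a)=\frac12+\varepsilon$ and $D(y)=\frac12$. For $t\in[a,b]$, the chord of $R_q$ between $\frac12$ and $1$ gives
\[
\bar R_q(D(t))\ge\tfrac12v(y,q)-O(\varepsilon),\qquad\text{whereas}\qquad R_q(D(t))\le\tfrac12v(b,q)+O(\varepsilon).
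\]
The implied constants depend only on $\sup|v|$. Since $v_t$ is bounded away from zero, $[a,b]\subseteq B$ for small $\varepsilon$. So (i) fails, and therefore (ii) fails.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:general}}\label{app:general}
\subsection{Proof of Theorem~\ref{thm:tight}}
\begin{proof}
The upper bounds follow from \eqref{eq:main}, and from \eqref{eq:large} with $\ell=\frac12\ln\theta$. It remains to prove the two lower bounds. In both, $G$ is uniform on an interval starting at $0$ and $r(q)=q$, so $c(q)=2q$.

\medskip\noindent\emph{The bound $1+(1-e^{-\theta})/2$.}
Let $\beta=e^{-\theta}$, let $N$ be large, and take $Q=[0,1]$ and $T=[1,N^2+1]$. Put $v(t,q)=2q+s_1(t)$ for $q\le\frac12$ and $v(t,q)=2q+s_2(t)$ for $q>\frac12$. Here $s_2(t)=t-1$ and $s_1(1)=1$. The slope $s_1'$ equals $\beta$ up to $N$, equals $1$ from $N+1$ on, and is linear in between. Then $\Theta=\int s_1''/s_1'=\theta$. Since $s_1(t),s_2(t)\le t$, equation \eqref{eq:rev} gives $0<\THR\le\max_ttD(t)$.

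Offer the buyer three options besides staying out: (1) trade if $q\le\frac12$; (2) trade if $q>\frac12$; (3) always trade. Their prices, net of $\int\pi c\dd G$, are $(1-\varepsilon)n_i$, where $0<\varepsilon<\frac12$ and
\begin{gather*}
n_1=\tfrac12,\qquad n_2=n_1+\tfrac12\big(s_2(N)-s_1(N)\big)=\tfrac12(1-\beta)(N-1),\\
n_3=\min\big\{n_1+\tfrac12s_2(N^2),\;n_2+\tfrac12s_1(N^2)\big\}=\tfrac12N^2-O(N).
\end{gather*}
For large $N$, we have $0<n_1<n_2<n_3$. At the net prices $n_i$, the type $N^{i-1}$ weakly prefers option $i$ to every cheaper option and to staying out. The discount makes these preferences strict. For large $N$, the more expensive options give this type negative utility even after the discount. So for small $\eta>0$, every type in $[N^{i-1},N^{i-1}+\eta]$ chooses option $i$. Every other type also takes a best option, with ties broken by index.

Place masses $1-1/N$, $1/N-1/N^2$ and $1/N^2$ on these three intervals, with a continuous density. Let $F$ mix this distribution with the uniform distribution on $T$, which receives weight $\eta$. For small $\eta$, the low qualities trade with probability above $\frac12$ and the high qualities with probability below $\frac12$. By Lemma~\ref{lem:basic}, we obtain a feasible mechanism whose revenue is the expected net price.

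Let $\eta\to0$ and then $\varepsilon\to0$. Then $\max_ttD(t)\to1$, and the revenue tends to
\[
n_1+\frac{n_2-n_1}N+\frac{n_3-n_2}{N^2}=1+\frac{1-\beta}2-O(1/N).
\]
Letting $N\to\infty$ proves the bound.

\medskip\noindent\emph{The bound $1+\theta/4$.}
Fix $\varepsilon,w>0$. Let $t^*=e^{\theta/(2\varepsilon)}$, $T=[0,t^*+1]$ and $Q=[0,2w+\theta/2]$. Define
\begin{gather*}
\zeta(t)=w+\varepsilon\ln\min\{\max\{t,1\},t^*\},\qquad s(t,q)=\frac12\int_0^te^{-|q-\zeta(y)|}\dd y,\\
D(t)=\frac{\varepsilon}{\varepsilon+t}\Big(1-\big((t-t^*)^+\big)^2\Big).
\end{gather*}
This $D$ defines a positive continuous density on $T$. Let $\bar q$ be the midpoint of $Q$, let $N=\sup|s-(D/f)s_t|$, and put
\[
v(t,q)=s(t,q)+2q+N\sgn(q-\bar q).
\]
Then $A(t,q)=\zeta'(t)\sgn(q-\zeta(t))$ almost everywhere. So $\omega=2\zeta'$ almost everywhere, and $\Theta=\theta$.

We have $\phi-c\le0$ for $q<\bar q$ and $\phi-c\ge0$ for $q>\bar q$. As in the proof of Lemma~\ref{lem:pool}, a threshold mechanism loses nothing when its cutoff is replaced by the constant $\tau(\bar q)$. Since $\int_{\mathbb R}s(t,q)\dd q=t$,
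\[
0<|Q|\cdot\THR\le\max_ttD(t)\le\varepsilon .
\]

For each $q$, choose $t_q\in[1,t^*]$ so that $\zeta(t_q)$ is the point of $[w,w+\theta/2]$ nearest to $q$. For $0<y\le t_q$, we have $0\le\zeta(t_q)-\zeta(y)\le\varepsilon\ln(t_q/y)$. Therefore
\[
s(t_q,q)\ge\frac12e^{-|q-\zeta(t_q)|}\int_0^{t_q}(y/t_q)^\varepsilon\dd y=\frac{t_q}{2(1+\varepsilon)}e^{-|q-\zeta(t_q)|}.
\]
Give quality $q$ the cutoff $0$ with probability $\lambda_q$ and the cutoff $t_q$ otherwise, where $\lambda_q+(1-\lambda_q)D(t_q)=D(1)$. Then $0\le\lambda_q\le D(1)=\varepsilon/(1+\varepsilon)$. The trade probability is constant, so Lemma~\ref{lem:cutoff} applies and the term $N\sgn(q-\bar q)$ integrates to zero in \eqref{eq:rev}. Using $t_qD(t_q)\ge\varepsilon/(1+\varepsilon)$, we obtain
\[
|Q|\cdot\OPT\ge\int_Q(1-\lambda_q)D(t_q)s(t_q,q)\dd q\ge\frac{\varepsilon}{(1+\varepsilon)^3}\Big(\frac\theta4+1-e^{-w}\Big).
\]
Letting $\varepsilon\to0$ and $w\to\infty$ gives $\rho(\theta)\ge1+\theta/4$.
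\end{proof}

\end{document}
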